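# Approximating the Densest Subgraph in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streaming algorithms for the densest subgraph problem typically keep a word of memory for each node. We show that a constant number of words in total is enough, if the input may be read polynomially many times. For every fixed $\epsilon>0$, we give a deterministic algorithm that finds a $(1+\epsilon)$-approximate densest subgraph of an undirected or directed $n$-node graph using $O(\log n)$ bits of working memory. For undirected graphs, the same memory suffices to estimate the local density of every node within $1+\epsilon$, and to orient the edges with outdegree at most $\lceil(1+\epsilon)\rho^*\rceil$, where $\rho^*$ is the maximum density. It also suffices for $(2+\epsilon)$-approximations to all core numbers and to the densest subgraph with at least $k$ nodes. The factor 2 is optimal for core numbers unless $\mathsf L=\mathsf P$.

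## 1. INTRODUCTION

The density of a set of nodes is the number of edges it spans divided by its size. Finding a set of maximum density is a basic task in graph mining, and on large inputs the main constraint is memory.

Bahmani, Kumar, and Vassilvitskii [3] showed that one counter per node is enough. Their algorithm repeatedly deletes all nodes whose degree is not much above the average, and after $O(\log n)$ passes it has seen a $(2+\epsilon)$-approximation. They obtained the same factor for directed graphs, and $3+\epsilon$ when the output must have at least $k$ nodes. They also proved that an $\alpha$-approximation in $p$ passes needs $\Omega(n/(p\alpha^2))$ bits. Noting that even linear memory may be too much, they proposed a sketching heuristic to go below it.

Their lower bound says nothing once $p$ is close to $n$. This leaves open how much memory the problem needs when passes are not the bottleneck.

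A natural approach is to recompute the counters instead of storing them. To decide whether a node survives round $t$, ask recursively which of its neighbors survive round $t-1$. Each level of this recursion must remember the node to which it will return, so the method takes $\Theta(\log^2 n)$ bits and $n^{O(\log n)}$ time. We know of no smaller published space bound for any constant approximation factor. In this paper we reduce the space to $O(\log n)$ bits, which is within a constant factor of what it takes to name a single node.

### 1.1 Streaming and logarithmic space

Our algorithms have a read-only input and a write-only output, and we count the bits of working memory. An algorithm using $O(\log n)$ bits runs in polynomial time, and $\mathsf L$ denotes the corresponding complexity class. One pass over an edge stream reveals whether a given pair of nodes is adjacent. Such an algorithm is therefore also a streaming algorithm with $O(\log n)$ bits and polynomially many passes.

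By the lower bound of [3], $\Omega(n/\log n)$ passes are unavoidable with this much memory. The degree of our polynomial is large and depends on $\epsilon$, so our results concern the complexity of the problem and are not meant for practical use.

### 1.2 Our contributions

For every fixed $\epsilon>0$, we solve the following problems deterministically in $O(\log n)$ bits. Graphs are undirected except in the first item.

*(1) Densest subgraph.* We find a $(1+\epsilon)$-approximation in undirected and in directed graphs.

*(2) Density decomposition.* We estimate the local density of every node within $1+\epsilon$.

*(3) Orientation.* We orient the edges so that each outdegree is at most $1+\epsilon$ times the node's local density, rounded up.

*(4) Large dense subgraphs.* We find a $(2+\epsilon)$-approximation to the densest subgraph with at least $k$ nodes. Under the Small Set Expansion Hypothesis, every constant factor below 2 is NP-hard [20].

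*(5) Core numbers.* We approximate every core number within $2+\epsilon$. Every constant factor below 2 is $\mathsf P$-hard [1], so this problem passes from $\mathsf L$ to $\mathsf P$-hard at the factor 2.

The undirected results in (1)–(3) extend to hypergraphs of bounded rank with polynomially bounded positive integer weights.

The proof has three parts. First, we replace deletion by a gradual balancing process that runs for $O(\log n)$ rounds (Section 4.1). Second, we transform the input so that every load test in this process has a constant threshold (Section 4.2). Third, we evaluate the process recursively with one cursor that walks through the graph (Section 5).

The third part is where the space is saved. When the cursor enters a node, we remember the way back as a position in a short list of that node's edges. The list is not stored, and is itself recomputed from earlier rounds. The process is designed so that a call going $g$ rounds into the past needs only $O(g)$ bits. The whole stack therefore has size $O(\log n)$.

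## 2. RELATED WORK

The densest subgraph can be found exactly by flows [15] or linear programming [5]. For fixed $\epsilon$, a $(1+\epsilon)$-approximation takes linear time [16]. Khuller and Saha [19] gave a 2-approximation for the version with at least $k$ nodes. Local densities are an instance of Fujishige's lexicographically optimal base [10], and were studied for graphs in [7, 27].

**Streaming and MapReduce.** Bahmani, Goel, and Munagala [2] improved the factor in [3] to $1+\epsilon$ using multiplicative weights. Edge sampling gives this factor in one pass with $\tilde O(n)$ memory [9, 21]; see [22] for sparsification of directed graphs. MapReduce algorithms with $o(\log n)$ rounds appear in [13, 14, 23], with polynomial memory per machine.

**Logarithmic space.** Tantau [26] studied approximation in $\mathsf L$ systematically. Known results include approximation schemes for matching in planar and bounded-degree graphs [8], and space–approximation trade-offs for hitting set [4].

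**Techniques.** Our balancing process is a smoothed multiplicative-weights method in the spirit of [2]. Lists of relevant neighbors whose size is exponential in the age of the information, with nodes that pause when a list is too long, come from Ghaffari's local computation algorithm for maximal independent set [12]. A related amortization appears in [18]. These ideas bound the number of recursive calls. To bound the space we must also recover the caller without storing its name.

Walking reversibly with $O(1)$ bits per level of recursion follows Reingold [25]. Our transformation derandomizes edge sampling [9, 21] by taking all samples from a small family and joining them with expanders, much as copies of a variable are joined in [24]. The final rounding uses the Euler-partition method; see [6].

## 3. PRELIMINARIES

A *hypergraph* $H=(V,E,c)$ of *rank* $r$ has a nonempty multiset $E$ of edges, each a nonempty set of at most $r$ nodes. Each node $v$ has a positive integer weight $c_v$. We write $c(S)=\sum_{v\in S}c_v$ and call $N=|E|+c(V)$ the *size* of $H$. An ordinary graph has unit weights and two-node edges. Let $E(S)$ be the multiset of edges contained in $S$.

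**Definition 1 (Density).** *The density of a nonempty set $S\subseteq V$ is $\rho(S)=|E(S)|/c(S)$. The maximum density is $\rho^*=\max_S\rho(S)$.*

A *fractional orientation* splits each edge among its nodes into nonnegative *shares* that sum to 1. The *load* of a node is the sum of its shares.

**Definition 2 (Local density).** *Call a fractional orientation balanced if it minimizes $\sum_v \mathrm{load}(v)^2/c_v$. The local density of $v$ is $\lambda(v)=\mathrm{load}(v)/c_v$ in a balanced orientation. For an edge, let $\lambda(e)=\min_{v\in e}\lambda(v)$.*

Strict convexity makes $\lambda$ unique. In a balanced orientation, $v$ has a positive share of $e$ only if $\lambda(v)=\lambda(e)$, since otherwise moving a little of that share lowers the objective. Isolated nodes have local density 0, and we discard them from the input. The following facts are standard.

**Lemma 3.** *Let $\alpha\ge0$.*

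*(i) If the edges inside a set $C$ can be split so that every $v\in C$ gets at least $\alpha c_v$, then $\lambda\ge\alpha$ on $C$.*

*(ii) If the edges meeting a set $U$ can be split among their nodes in $U$ so that every $v\in U$ gets at most $\alpha c_v$, then $\lambda\le\alpha$ on $U$.*

*(iii) Such splittings exist for $C=\{v:\lambda(v)\ge\alpha\}$ and $U=\{v:\lambda(v)\le\alpha\}$.*

*(iv) We have $\max_v\lambda(v)=\rho^*$. Every non-isolated $v$ satisfies $1/N\le\lambda(v)\le N$ and $\lambda(v)=\max_{e\ni v}\lambda(e)$.*

*Proof.* Fix a balanced orientation. It provides the splittings in (iii).

For (i), suppose $A=\{v\in C:\lambda(v)<\alpha\}$ is nonempty. At least $\alpha c(A)$ edges inside $C$ meet $A$. The balanced orientation gives all of them entirely to $A$, a contradiction.

For (ii), suppose $A=\{v\in U:\lambda(v)>\alpha\}$ is nonempty. More than $\alpha c(A)$ edges give $A$ a positive share in the balanced orientation. Each satisfies $e\cap U\subseteq A$, so the assumed splitting gives it entirely to $A$, a contradiction.

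For (iv), $|E(S)|$ is at most the total load on $S$, with equality when $S$ is the set of nodes of largest $\lambda$. Part (i) with $C=e$ gives $\lambda(e)\ge1/N$, and no load exceeds $N$. Hence a non-isolated node $v$ has a positive share of some edge $e$, and $\lambda(e)=\lambda(v)$ for that edge. □

**Expanders.** Given permutations $\pi_1,\dots,\pi_d$ of a set $\Omega$, form a *link* from $\sigma$ to $\pi_i(\sigma)$ for every $\sigma$ and $i$. Let $\mathrm{out}(J)$ count the links that start in $J$ and end outside $J$.

We use the Margulis–Gabber–Galil graph on $\mathbb Z_m^2$ [11], [17, Theorem 8.2]. It is given by eight explicit affine permutations, closed under inverses. For every $m$, its normalized adjacency matrix has norm at most $5\sqrt2/8$ on vectors with sum zero.

**Lemma 4.** *For $\Omega=\mathbb Z_m^2$ and every positive multiple $d$ of $8^6$, there are $d$ permutations, computable in $O(\log(md))$ bits, such that for all $J\subseteq\Omega$,*
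$$\mathrm{out}(J)\ge \frac d2\,|J|\left(1-\frac{|J|}{|\Omega|}\right).$$
*Moreover, if $b:\Omega\to[-d/4,d/4]$ has sum zero, then the links can be split between their ends so that every $\sigma$ gets exactly $d+b(\sigma)$.*

*Proof.* Take all products of six generators, each repeated $d/8^6$ times. Their average $W$ has norm at most $(5\sqrt2/8)^6<1/2$ on vectors with sum zero. The first claim follows from $\mathrm{out}(J)=d(|J|-\mathbf 1_J^{\top}W\mathbf 1_J)$.

A set $J$ contains $d|J|-\mathrm{out}(J)$ links, and $|b(J)|\le\frac d4\min(|J|,|\Omega\setminus J|)\le\mathrm{out}(J)$. By the fractional form of Hall's theorem, some splitting gives every $\sigma$ at most $d+b(\sigma)$. The totals agree, so equality holds everywhere. □

**Approximation and space.** A set $S$ is an $\alpha$-approximation if $\rho(S)\ge\rho^*/\alpha$. When one procedure reads the output of another, it recomputes each bit on demand. Space bounds then add, up to a counter for the position being read.

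## 4. ALGORITHMS

All of our algorithms follow from one theorem.

**Theorem 5.** *Given a hypergraph of rank $r$ and size $N$, and $\epsilon\in(0,1/2]$, a deterministic algorithm using $(r/\epsilon)^{O(1)}\log N$ bits outputs:*

*(a) a set $S$ with $\rho(S)\ge\rho^*/(1+\epsilon)$;*

*(b) for every node $v$, a number $\tilde\lambda(v)$ with $\lambda(v)\le\tilde\lambda(v)\le(1+\epsilon)\lambda(v)$;*

*(c) an assignment of each edge to one of its nodes, in which every $v$ gets at most $\lceil(1+\epsilon)c_v\lambda(v)\rceil$ edges.*

Comparing densities with a threshold $\theta$ is the same as multiplying the weights by $\theta$ and comparing with 1. We first make this comparison when the weights are small, and then remove that restriction.

### 4.1 Graphs with small weights

Let $G=(V,E,c)$ be a loopless multigraph of size $N$ with weights at most $c_{\max}$. Let $1/\eta$ be a positive integer, and set
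$$B=\frac{128c_{\max}}{\eta},\qquad M=\frac B\eta,\qquad \kappa=\frac{\eta}{32M},\qquad T=\frac{24\lceil\log_2(16N/\eta)\rceil}{\eta\kappa}.$$
Let $\Gamma$ be the least power of two that is at least $T$. The *scales* are $1,2,4,\dots,\Gamma$.

In the algorithm of [3], a light node leaves the graph and takes its edges with it. In ours, a light node *rises* by one step and takes slightly more of its edges. Let $h_t(v)$ be the height of $v$ after round $t$, with $h_t=0$ for $t\le0$. At time $t$, the share of $v$ in an edge $uv$ is $\varphi(h_t(v)-h_t(u))$, where
$$\varphi(z)=\min\left\{1,\max\left\{0,\frac12+\frac z{2M}\right\}\right\}.$$
These shares form a fractional orientation, whose loads we denote by $\mathrm{load}_t$.

For each scale $g$, define the list
$$L_{t,g}(v)=\{uv\in E:\ h_{t-g}(u)-h_{t-g}(v)<M+2g\}.$$
It contains every edge that could matter to $v$ in round $t$, judging from heights that are $g$ rounds old. A node is *crowded* in round $t$ if $|L_{t,g}(v)|>B^g$ for some scale $g$. Crowded nodes do not rise. This rule costs little in the analysis, and it is what makes the implementation in Section 5 possible.

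---

**Algorithm 1** Balancing with small weights.

**Require:** $G=(V,E,c)$ and $\eta$

1. $h_0(v)\leftarrow0$ for all $v$
2. **for** $t=1,\dots,T$ and all $v$ in parallel **do**
3. &emsp;**if** $v$ is not crowded in round $t$ and $\mathrm{load}_{t-1}(v)\le(1+\eta/2)c_v$
4. &emsp;&emsp;**then** $h_t(v)\leftarrow h_{t-1}(v)+1$
5. &emsp;&emsp;**else** $h_t(v)\leftarrow h_{t-1}(v)$

---

The difference of two heights changes by at most 1 per round. We first show that every node in a sparse part of the graph rises often.

**Lemma 6.** *Let $U\subseteq V$. Suppose that for every set of the form $S=\{v\in U:h_t(v)\le j\}$, at most $c(S)$ edges satisfy $\emptyset\ne e\cap U\subseteq S$. Then $h_T(v)\ge\eta T/8$ for all $v\in U$.*

*Proof.* Let $\Phi_t=\sum_{v\in U}c_v\exp(-\kappa h_t(v))$. Fix a round $t$. Put $w(v)=\exp(-\kappa h_{t-1}(v))$, and put $w(e)=\min_{v\in e\cap U}w(v)$ for each edge meeting $U$. Integrating the hypothesis over the level sets of $w$ gives
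$$\sum_{e:\,e\cap U\neq\emptyset}w(e)\le\Phi_{t-1}.\tag{4.1}$$

If $v\in U$ has a positive share of $e$ at time $t-1$, then $w(v)\le\exp(\kappa M)w(e)$. Hence $\sum_{v\in U}w(v)\,\mathrm{load}_{t-1}(v)\le\exp(\kappa M)\Phi_{t-1}$. The nodes that fail the load test therefore account for at most a fraction
$$\frac{\exp(\eta/32)}{1+\eta/2}\le1-\frac{7\eta}{24}$$
of $\Phi_{t-1}$.

If $e\in L_{t,g}(v)$, then $w(v)\le\exp(\kappa(M+3g))w(e)\le2^gw(e)$. By (4.1),
$$\sum_{v\in U}w(v)\,|L_{t,g}(v)|\le2\cdot2^g\,\Phi_{t-1}.$$
The crowded nodes thus account for at most a fraction $2c_{\max}\sum_g(2/B)^g\le\eta/16$ of $\Phi_{t-1}$.

The remaining nodes rise, and they account for at least a fraction $\eta/5$. Since $1-\exp(-\kappa)\ge5\kappa/6$, we get $\Phi_t\le\exp(-\eta\kappa/6)\Phi_{t-1}$. As $\Phi_0\le N$, every $v\in U$ has
$$h_T(v)\ge\frac{\eta T}{6}-\frac{\ln N}{\kappa}\ge\frac{\eta T}{8}.\qquad\square$$

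Next we show that every node in a dense part rises rarely.

**Lemma 7.** *If $\lambda(v)\ge1+\eta$, then $h_T(v)\le\eta T/12$.*

*Proof.* Define the smoothed maximum $f(a,b)=b+\int_{-\infty}^{a-b}\varphi(z)\,dz$. It is symmetric and satisfies $\max(a,b)\le f(a,b)\le\max(a,b)+M/4$. Its partial derivatives are $\varphi(a-b)$ and $\varphi(b-a)$.

Let $C=\{v:\lambda(v)\ge1+\eta\}$. Write $f_t(uv)=f(h_t(u),h_t(v))$, and set
$$F_t=\sum_{e\in E(C)}\exp(\kappa f_t(e)),\qquad \Psi_t=\sum_{v\in C}c_v\exp(\kappa h_t(v)).$$
The term of an edge in $F_t$ is at least $\exp(\kappa h_t(v))$ for both of its ends $v$. Distributing these terms according to Lemma 3(iii) gives
$$F_t\ge(1+\eta)\Psi_t.\tag{4.2}$$

Fix a round $t$. Let $s_e$ be the total share of $e$, at time $t-1$, held by ends that rise in round $t$. The increase $f_t(e)-f_{t-1}(e)$ lies in $[0,1]$. Since $\varphi$ is $1/(2M)$-Lipschitz, the increase is also at most $s_e+1/(4M)$. By convexity of the exponential,
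$$F_t-F_{t-1}\le(\exp(\kappa)-1)\sum_{e\in E(C)}\exp(\kappa f_{t-1}(e))\left(s_e+\frac1{4M}\right).$$

If $v$ has a positive share of $e$, then $f_{t-1}(e)\le h_{t-1}(v)+2M$. A rising node has load at most $(1+\eta/2)c_v$, and $\exp(2\kappa M)(1+\eta/2)\le1+3\eta/4$. Therefore
$$F_t-F_{t-1}\le\left(1+\frac{3\eta}4\right)(\Psi_t-\Psi_{t-1})+\frac{\kappa}{2M}F_{t-1}.$$

We sum this over the first $t$ rounds. By (4.2) we have $(1+3\eta/4)\Psi_t\le(1-\eta/8)F_t$, and also $F_0\le2N$. It follows that
$$F_t\le\frac{16N}{\eta}+\frac{4\kappa}{\eta M}\sum_{s=0}^{t-1}F_s.$$
By induction, $F_t\le(16N/\eta)(1+4\kappa/(\eta M))^t$. For $v\in C$ we have $\exp(\kappa h_T(v))\le F_T$. Since $M\ge128/\eta^2$,
$$h_T(v)\le\frac{\ln(16N/\eta)}{\kappa}+\frac{4T}{\eta M}\le\frac{\eta T}{24}+\frac{\eta T}{24}.\qquad\square$$

**Lemma 8.** *Algorithm 1 has the following properties.*

*(a) If $\rho^*\ge1+\eta$, then some set $S=\{v:h_t(v)\le j\}$ with $0\le j\le t\le T$ has $|E(S)|>c(S)$.*

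*(b) The set $\{v:h_T(v)\le\eta T/10\}$ contains every node with $\lambda(v)\ge1+\eta$ and no node with $\lambda(v)\le1$.*

*(c) If $\rho^*\le1$, then $\mathrm{load}_T(v)\le(1+\eta)c_v$ for all $v$.*

*Proof.* In (a), Lemma 7 gives a node of final height at most $\eta T/12$, so the hypothesis of Lemma 6 fails for $U=V$. For (b), apply Lemma 7, and apply Lemma 6 to $U=\{v:\lambda(v)\le1\}$. Its hypothesis holds by Lemma 3(iii).

In (c), every node $v$ rises at least once, by (b). Let $t$ be the last round in which it rises. Before that round its load is at most $(1+\eta/2)c_v$. In that round its share can grow only on the at most $B$ edges of $L_{t,1}(v)$, and by at most $1/(2M)$ on each. The total growth is at most $\eta/2$. Afterwards $v$ stays at the same height, so its shares do not grow. □

We prove the space bound in Section 5.

**Lemma 9.** *Every height $h_t(v)$ can be computed in $O(T\log B+\log N)$ bits, which is $(2c_{\max}/\eta)^{O(1)}\log N$.*

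### 4.2 Undirected graphs and hypergraphs

Now let $H$ be any hypergraph of rank $r$ and size $N$. We would like to cut a node of weight $c_v$ into $c_v$ buckets and hash its edges among them. A single hash function may overload some buckets and so create dense spots that $H$ does not have. We therefore use all functions of a small family at once, and let each edge move load between its appearances along an expander.

Let $1/\delta\ge8$ be an integer, and set
$$D=1+\frac2\delta,\qquad d=8^6rD,\qquad K=\frac{4rD}{\delta^3},\qquad \eta=\frac{\delta}{4d}.$$
Choose a prime $p\in[KN/\delta,\,2KN/\delta]$. Replace each edge of $H$ by $K$ *copies*, and name all the copies by distinct elements of $\mathbb Z_p$.

Let $\Omega=\mathbb Z_{p^2}^2$. The four base-$p$ digits of a seed $\sigma\in\Omega$ are the coefficients of a polynomial $q_\sigma$ of degree at most 3 over $\mathbb Z_p$. For uniform $\sigma$, the values $q_\sigma(e)$ are uniform and 4-wise independent. Each residue of $q_\sigma(e)$ modulo $c_v$ has probability $(1\pm\delta)/c_v$.

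The *lift* of $H$ is the following multigraph $G'=(V',E',c')$.

- For each $v\in V$, $\sigma\in\Omega$, and $0\le i<c_v$, there is a *bucket* $(v,\sigma,i)$ of weight $K$.
- For each copy $e$ and each $\sigma$, there is an *edge node* $(e,\sigma)$ of weight $D|e|-1+d$.
- For each $v\in e$, the node $(e,\sigma)$ is joined to the bucket $(v,\sigma,q_\sigma(e)\bmod c_v)$ by $D$ parallel edges, called *connectors*.
- For each copy $e$, the nodes $(e,\sigma)$ are joined by the links of Lemma 4.

If a link is a loop, we delete it and lower the weight of its node by 1. This changes neither $|E'(S)|-c'(S)$ for any set $S$, nor load minus weight at any node. We may therefore keep counting loops in the calculations.

Edge nodes have weight at most $2d$. The lift has size $(Nr/\delta)^{O(1)}$ and can be generated in $O(\log(Nr/\delta))$ bits. We write $\lambda'$ for its local densities. The next lemma shows that dense edges stay dense.

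**Lemma 10.** *If $\lambda(e)\ge1+5\delta$, then $\lambda'(e,\sigma)\ge1+\eta$ for every copy of $e$ and every $\sigma$.*

*Proof.* Let $C=\{v:\lambda(v)\ge1+5\delta\}$. By Lemma 3(iii) and the integrality of flows, we can let every $v\in C$ *own* exactly $(1+5\delta)Kc_v$ copies that contain $v$ and lie inside $C$, with no copy owned twice. Call a bucket of $v$ *full* if at least $(1+2\delta)K$ copies owned by $v$ are attached to it.

Fix a copy $e\subseteq C$ and a node $v\in e$, and condition on $q_\sigma(e)$. The other copies owned by $v$ land in the same bucket as $e$ pairwise independently. Their expected number lies between $(1+3\delta)K$ and $2K$. By Chebyshev's inequality, the bucket is not full with probability at most
$$\frac{2}{\delta^2K}=\frac{\delta}{2rD}.$$

Let $C'$ consist of the full buckets and all edge nodes of copies inside $C$. We split the edges inside $C'$ as follows. If $e$ has an owner whose bucket under $\sigma$ is full, then $(e,\sigma)$ passes a total of $1-\delta$ to that bucket. It keeps the rest of its connectors to full buckets. Every full bucket receives at least $(1-\delta)(1+2\delta)K\ge(1+\eta)K$.

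The amount kept by $(e,\sigma)$ lies in $[0,rD]\subseteq[0,d/4]$. Its mean over $\sigma$ is at least $D|e|-\delta/2-(1-\delta)$. By Lemma 4, the links of $e$ can be split so that all its edge nodes have the same total load, which is at least $D|e|-1+d+\delta/2$. This exceeds their weight by $\delta/2=2d\eta$. Lemma 3(i) completes the proof. □

Conversely, a dense set of the lift can be decoded.

**Lemma 11.** *Given $S'\subseteq V'$ with $|E'(S')|>c'(S')$, one can find $S\subseteq V$ with $\rho(S)>1-4\delta$ in $O(\log(Nr/\delta))$ bits.*

*Proof.* For a copy $e$, let $J_e=\{\sigma:(e,\sigma)\in S'\}$. Let $I_e\subseteq J_e$ consist of the seeds for which all buckets adjacent to $(e,\sigma)$ are also in $S'$. Let $n_v$ be the number of buckets of $v$ in $S'$. Counting each link at the node where it starts, we get
$$0<|E'(S')|-c'(S')\le\sum_e\Big(|I_e|-(D-1)|J_e\setminus I_e|-\mathrm{out}(J_e)\Big)-K\sum_vn_v.$$

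Let $P$ be the set of copies whose term is positive. No term exceeds $|\Omega|$, so
$$|P|>\frac K{|\Omega|}\sum_vn_v.\tag{4.3}$$
For $e\in P$ we have $\mathrm{out}(J_e)<|J_e|$, and Lemma 4 gives $|J_e|>(1-2/d)|\Omega|$. We also have $|J_e\setminus I_e|<\delta|\Omega|/2$. Hence $|I_e|\ge(1-\delta)|\Omega|$.

Let $k_v$ be the number of copies in $P$ that contain $v$. For each bucket of $v$, count the copies in $P$ attached to it. Over the $n_v$ buckets in $S'$, these counts sum to at least $(1-\delta)k_v|\Omega|$. Over all buckets of $v$, their squares sum to at most $|\Omega|(k_v+(1+\delta)k_v^2/c_v)$, by pairwise independence. The Cauchy–Schwarz inequality gives
$$\frac{n_v}{|\Omega|}\ge(1-3\delta)\frac{k_vc_v}{k_v+c_v}.$$

Output $S=\{v:k_v\ge c_v/\delta\}$, which can be computed by counting. For $v\in S$ the last bound is at least $(1-4\delta)c_v$. For $v\notin S$ it is at least $\delta k_v/2\ge k_v/K$. By (4.3),
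$$K|E(S)|\ \ge\ |P|-\sum_{v\notin S}k_v\ >\ K(1-4\delta)\,c(S).$$
In particular, $S$ is nonempty. □

**Lemma 12.** *Let $U=\{v:\lambda(v)\le1-4\delta\}$. Then $\lambda'\le1$ on the set $U'$ formed by the buckets of $U$ and the edge nodes of copies meeting $U$.*

*Proof.* Assume $U$ is nonempty. Let $H_U$ have node set $U$ and an edge $e\cap U$ for each edge $e$ meeting $U$. By Lemma 3(iii), its maximum density is at most $1-4\delta$. Form its lift with the same parameters, prime, and names of copies. The proof of Lemma 11 applies to this lift and shows that its maximum density is at most 1. It therefore has a fractional orientation in which no load exceeds the weight.

This lift is the subgraph of $G'$ induced by $U'$, except that the weight of $(e,\sigma)$ is smaller by $D|e\setminus U|$. That is exactly the number of edges of $G'$ leaving $U'$ at $(e,\sigma)$, and no other edges leave $U'$. Give these edges to their edge nodes and apply Lemma 3(ii). □

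*Proof of Theorem 5.* Take $\delta=\Theta(\epsilon)$ sufficiently small. Running Algorithm 1 on the lift takes $(r/\epsilon)^{O(1)}\log N$ bits by Lemma 9. It gives three procedures.

(A) If $\rho^*\ge1+5\delta$, we can find a set of density above $1-4\delta$. This follows from Lemmas 10, 8(a), and 11.

(B) We can mark edges so that every $e$ with $\lambda(e)\ge1+5\delta$ is marked and no $e$ with $\lambda(e)\le1-4\delta$ is. To do so, test any one edge node of $e$ as in Lemma 8(b). Correctness follows from Lemmas 10 and 12.

(C) If $\rho^*\le1-4\delta$, we can find a fractional orientation with loads at most $(1+\delta)c_v$. By Lemmas 12 and 8(c), the final loads in the lift are at most $1+\eta$ times the weights. For a copy $e$, let $x(e,v)$ be the mean over $\sigma$ of the amount that the bucket of $v$ receives from the connectors of $(e,\sigma)$. The links of $e$ put an average load of $d$ on its edge nodes, so
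$$\sum_{v\in e}x(e,v)\ge1-2d\eta=1-\frac\delta2.$$
The bound on bucket loads gives $\sum_ex(e,v)\le(1+\eta)Kc_v$. Averaging over the $K$ copies of each edge and normalizing yields the orientation.

*Parts (a) and (b).* Let $a=N/\delta$. For each $b=1,\dots,aN$, repeat every edge $a$ times and multiply the weights by $b$. This divides all densities and local densities by $\theta=b/a$. For each $y\in[1/N,N]$, one of these thresholds satisfies $(1-6\delta)y\le\theta\le y/(1+5\delta)$.

The best set found by (A) over all thresholds thus has density at least $(1-4\delta)(1-6\delta)\rho^*$, which proves (a). Let $\theta(e)$ be the largest threshold at which (B) marks the first repetition of $e$. Then
$$(1-6\delta)\lambda(e)\le\theta(e)\le\frac{\lambda(e)}{1-4\delta}.$$
By Lemma 3(iv), $\tilde\lambda(v)=\max_{e\ni v}\theta(e)/(1-6\delta)$ satisfies (b).

*Part (c).* Repeat every edge $a$ times and give $v$ the weight $\lceil ac_v\tilde\lambda(v)/(1-4\delta)\rceil$. A balanced orientation of $H$ shows that the new maximum density is at most $1-4\delta$. Since $ac_v\lambda(v)\ge1/\delta$, procedure (C) gives a fractional orientation of $H$ with loads at most $(1+O(\delta))c_v\lambda(v)$.

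It remains to round. Let $j=\lceil\log_2(r^2/\delta)\rceil$. Round the shares of each edge down to multiples of $2^{-j}$, and give the remainder to a node that had the largest share. Loads grow by a factor of at most $1+\delta$.

Now for $i=j,\dots,1$, consider the bipartite graph of pairs $(e,v)$ whose share is an odd multiple of $2^{-i}$. Every $e$ has even degree in this graph. Pair up consecutive incidences at every $e$ and at every $v$. This partitions the graph into trails, and the closed trails have even length. Along each trail, alternately add and subtract $2^{-i}$.

After this step, the shares of each edge are nonnegative multiples of $2^{1-i}$ and still sum to 1. Each load changes by at most $2^{-i}$. The sign of an incidence can be found in $O(\log N)$ bits by walking its trail to the incidence with the smallest name. After the $j$ steps, all shares are integral and each load has grown by less than 1. This proves (c). □

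#### 4.2.1 Core numbers and lower bounds

The *core number* of a node $v$ in a graph is the largest $k$ such that $v$ lies in a subgraph of minimum degree at least $k$.

**Corollary 13.** *For fixed $\epsilon>0$, all core numbers can be approximated within a factor $2+\epsilon$ in $O(\log n)$ bits. No constant factor below 2 is possible in this space unless $\mathsf L=\mathsf P$.*

*Proof.* By Lemma 3(iii), the set $\{u:\lambda(u)\ge\lambda(v)\}$ induces minimum degree at least $\lambda(v)$. Conversely, splitting edges evenly in a subgraph of minimum degree $k$ shows that $\lambda\ge k/2$ there, by Lemma 3(i). The core number of $v$ thus lies in $[\lambda(v),2\lambda(v)]$, and Theorem 5(b) applies.

Anderson and Mayr [1] proved that approximating the largest core number within any constant factor below 2 is $\mathsf P$-hard under logspace reductions. □

A standard reduction from reachability shows that Theorem 5(a) is unlikely to have an exact version.

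**Lemma 14.** *If a densest subgraph of every simple graph can be found exactly in $O(\log n)$ bits, then $\mathsf L=\mathsf{NL}$.*

*Proof.* Deciding whether $s$ reaches $t\ne s$ in an acyclic digraph of outdegree at most 2 is $\mathsf{NL}$-complete. Add a 7-node tournament with all outdegrees 3. Add arcs into the tournament so that $s$ has outdegree 4, $t$ has outdegree 2, and all other nodes have outdegree 3. In the underlying simple graph,
$$|E(S)|-3|S|=\mathbf 1[s\in S]-\mathbf 1[t\in S]-\#\{\text{arcs leaving }S\}.$$
Hence $\rho^*>3$ exactly when $s$ does not reach $t$. □

### 4.3 Large dense subgraphs

A size constraint can be enforced by one extra node.

**Corollary 15.** *For fixed $\epsilon>0$, given a graph and $1\le k\le n$, a $(2+\epsilon)$-approximation to the densest subgraph with at least $k$ nodes can be found in $O(\log n)$ bits.*

*Proof.* Add one new node of weight $k$ and insert it into every edge. The resulting hypergraph has rank 3 and maximum density $\max_S|E(S)|/(|S|+k)$. This is at least half the optimum, because $|S|+k\le2|S|$ for every feasible $S$.

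Apply Theorem 5(a) with accuracy $\epsilon/2$, and drop the new node to obtain a set $S$. Pad $S$ to $k$ nodes if necessary. The result has density at least $|E(S)|/(|S|+k)$. □

### 4.4 Directed graphs

For nonempty node sets $X$ and $Y$ of a digraph, let $E(X,Y)$ be the set of arcs from $X$ to $Y$. The density of the pair is $\rho(X,Y)=|E(X,Y)|/\sqrt{|X||Y|}$. As in [5], we try all possible sizes of an optimal pair.

**Corollary 16.** *For fixed $\epsilon>0$, a $(1+\epsilon)$-approximation to $\max_{X,Y}\rho(X,Y)$ can be found in $O(\log n)$ bits.*

*Proof.* Form the bipartite graph with a left and a right copy of each node and one edge per arc. For each $1\le a,b\le n$, give left nodes weight $b$ and right nodes weight $a$, and apply Theorem 5(a). The weighted density of a pair $(X,Y)$ is
$$\frac{|E(X,Y)|}{b|X|+a|Y|}\le\frac{\rho(X,Y)}{2\sqrt{ab}},$$
with equality if $|X|=a$ and $|Y|=b$. When $a$ and $b$ are the sizes of an optimal pair, the output is therefore a $(1+\epsilon)$-approximation. Return the best pair found. □

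## 5. IMPLEMENTATION IN LOGARITHMIC SPACE

We now prove Lemma 9, using the notation of Section 4.1. We first show that an edge needs information from an endpoint only when it has a short name at that endpoint. We then use these names as return addresses.

### 5.1 What an edge needs to know

Call $v$ *open at scale $g$* in round $t$ if $|L_{t,g'}(v)|\le B^{4g'}$ for all scales $g'\ge g$. A position in the list $L_{t,g}(v)$ of such a node takes $O(g\log B)$ bits. A node that is not open at some scale is crowded. The list $L_{t,\Gamma}(v)$ contains all edges at $v$, and every node is open at scale $\Gamma$ because $B^\Gamma\ge N$.

For $g<\Gamma$, the *gain* of $v$ at scale $g$ is $h_{t-g}(v)-h_{t-2g}(v)$. Thus $h_{t-g}(v)$ is the sum of the gains at scales $g,2g,\dots,\Gamma/2$.

**Lemma 17.** *Fix a round $t$ and a scale $g<\Gamma$.*

*(a) $L_{t,g}(v)\subseteq L_{t,2g}(v)$.*

*(b) If an edge $uv$ is not in $L_{t,g}(v)$, then at every scale $g'\le g$ it is in the list of $u$ and not in the list of $v$. Moreover, $u$ has share 1 at time $t-1$.*

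*(c) If $v$ is not open at scale $2g$, then its gain at scale $g$ is zero.*

*Proof.* A height difference below $M+2g$ at time $t-g$ was below $M+3g$ at time $t-2g$. This gives (a). In (b), $h(u)-h(v)\ge M+g$ at all times from $t-g$ to $t-1$, which together with (a) gives the claims.

In (c), some scale $g'\ge2g$ has $|L_{t,g'}(v)|>B^{4g'}$. Then $4g'<\Gamma$, so $4g'$ is a scale. Consider any round $s\ge1$ with $t-2g<s\le t-g$. The times $t-g'$ and $s-4g'$ differ by less than $4g'$. Since $M+2g'+4g'\le M+8g'$, we have
$$L_{t,g'}(v)\subseteq L_{s,4g'}(v).$$
So $v$ was crowded in round $s$ and did not rise. □

The *view* of an edge $e$ at scale $g<\Gamma$ has one entry for each end $v$. The entry is the gain of $v$ at scale $g$ if $v$ is open at scale $2g$ and $e\in L_{t,2g}(v)$. Otherwise it is 0.

**Lemma 18.** *The views of $e$ at scales $g,2g,\dots,\Gamma/2$ determine whether $e\in L_{t,g}(v)$, for both ends $v$. For $g=1$ they also determine the shares of $e$ at time $t-1$. Decoding them takes $O(\log T)$ additional bits.*

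*Proof.* By Lemma 17(c), the entry of $v$ at scale $g'$ is its true gain whenever $e\in L_{t,2g'}(v)$. Process the scales downwards from $\Gamma$. As long as $e$ is in both lists at scale $2g'$, adding the next view gives the heights of both ends at time $t-g'$. These heights decide membership at scale $g'$, and for $g'=1$ they give the shares. Once $e$ drops out of one list, Lemma 17(b) supplies all remaining answers. □

### 5.2 Recursion with a single cursor

We keep two global variables: the round $t$, and a *cursor* that holds either a node $v$ or a pair $(v,e)$ with $e$ an edge at $v$. From $(v,e)$, the cursor can *forget* the edge and move to $v$. It can also *cross* the edge and move to $(u,e)$, where $u$ is the other end. Lists are ordered by edge name.

Algorithm 2 gives the procedures. Each one restores $t$, and each restores the cursor unless its specification says otherwise. At scale $\Gamma$, the procedures Size, Select, and Rank read the input directly, so the bodies below are for $g<\Gamma$.

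---

**Algorithm 2** Evaluating Algorithm 1 in place.

**Gain($g$)**, at $v$: *returns the gain of $v$ at scale $g$.*
For each $a$ with $g\le a<2g$ and $a<t$: subtract $a$ from $t$, call Rise, and add $a$ back. Return the number of positive answers.

**View($g$)**, at $(v,e)$: *returns the view of $e$ at scale $g$.*
Do the following twice. Set $i\leftarrow$ Rank($2g$). If $i=\bot$, record 0. Otherwise record Gain($g$) and call Select($2g,i$). In either case, then cross the edge.

**Test($g$)**, at $(v,e)$: *returns whether $e\in L_{t,g}(v)$, and for $g=1$ the share of $v$.*
Call View($g$), View($2g$), …, View($\Gamma/2$) in this order, and apply Lemma 18.

The next three procedures use a *scan*: for $j=1,\dots,$ Size($2g$), call Select($2g,j$), call Test($g$), and forget the edge.

**Size($g$)**, at $v$: *returns $|L_{t,g}(v)|$ if $v$ is open at scale $g$, and $\bot$ otherwise.*
If Size($2g$) $=\bot$, return $\bot$. Otherwise scan and count the positive tests. Return the count if it is at most $B^{4g}$, and $\bot$ if not.

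**Select($g,i$)**, at a node $v$ that is open at scale $g$: *moves to $(v,e)$, where $e$ is the $i$th edge of $L_{t,g}(v)$.*
Scan, and stop at the $i$th positive test without forgetting the edge.

**Rank($g$)**, at $(v,e)$: *if $v$ is open at scale $g$ and $e\in L_{t,g}(v)$, moves to $v$ and returns the position of $e$ in that list. Otherwise returns $\bot$.*
Set $j_0\leftarrow$ Rank($2g$), and return $\bot$ if $j_0=\bot$. Scan. If test number $j_0$ is positive and at most $B^{4g}$ tests are positive, return the number of positive tests among the first $j_0$. Otherwise call Select($2g,j_0$) and return $\bot$.

**Rise**, at $v$: *returns whether $v$ rises in round $t$.*
Call Size($g$) for every scale $g$, and answer no if a result is $\bot$ or exceeds $B^g$. Otherwise, for each $i\le$ Size(1), call Select($1,i$), call Test(1), and forget the edge. Answer yes if and only if the shares sum to at most $(1+\eta/2)c_v$.

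---

*Proof of Lemma 9.* Each procedure meets its specification provided that the calls it makes do. For the scans this follows from Lemma 17(a), and for Test from Lemma 18. For Rise, note that $v$ has share 0 in every edge outside $L_{t,1}(v)$. We now bound the stack, which also shows that the recursion terminates.

A frame of Gain, View, Size, Select, or Rank at scale $g$ holds a constant number of counters of $O(g\log B)$ bits each. A frame of Test that is waiting for View($g'$) holds only views of scales below $g'$, which take $O(g')$ bits. We charge these bits to that View frame. A frame of Rise that is waiting for a call at scale $g$ holds $O(\log g+\log(BM))$ bits. This is $O(g\log B)$ because $M\le B^2$, and we charge it to that call.

Cut the stack into segments, each beginning with a Rise frame. Within a segment the scales never decrease. Each scale occurs in at most four frames: one of Size, Select, or Rank, followed by Test, View, and Gain. The scales are powers of two, so a segment whose last frame has scale $g$ takes $O(g\log B)$ bits.

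Every segment except the last ends with a frame Gain($g$), which has lowered $t$ by at least $g$. Since $t$ stays between 1 and $T$, these segments take $O(T\log B)$ bits in total. The last segment takes $O(\Gamma\log B)=O(T\log B)$ bits.

The global variables take $O(\log N+\log T)$ bits. The same bound holds for the scratch space used to read the input and decode views, which is never needed across a recursive call. Finally, $h_t(v)$ is the number of rounds $s\le t$ in which Rise answers yes at $v$. □

## 6. CONCLUSIONS

We showed that, for every fixed accuracy, the three densest subgraph problems studied in [3] can be approximated deterministically in logarithmic space. The factors are arbitrarily close to the best known in polynomial time. The same space suffices to approximate all local densities and to find a nearly optimal orientation.

Our space bound is polynomial in the rank and in $1/\epsilon$. We do not know whether logarithmic space suffices for hypergraphs of unbounded rank, or whether the dependence on the accuracy can be reduced to $\log(1/\epsilon)$.
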